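# Competing with the Best Sliding Window in Non-Stationary Bandits by Splitting the Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of sliding-window policies for non-stationary bandits, such as Sliding-Window Thompson Sampling (SW-TS), depends on a window whose best value varies with the instance. The standard way to learn it, Bandit-over-Bandit, tries one of $M$ candidates in each block of $H$ rounds. Its overhead over $N$ rounds is $\tilde O(\sqrt{MHN})$, which is of order $N^{3/4}$ for windows up to $\sqrt N$. We show that the overhead drops when two candidates share the rounds of each block at random. For arbitrary base policies and every oblivious environment with rewards in $[0,1]$, our algorithm has dynamic regret at most $(1+\varepsilon)R^\star+\tilde O(\sqrt{MN}+MH/\varepsilon)$. Here $R^\star$ is the actual regret of two copies of the best candidate, each restarted at every block and each playing a random half of the rounds. No regret bound, optimism or stability is assumed of the candidates. For general base policies, we prove that this remainder is optimal up to logarithms, and that $\sqrt{MHN}$ is unavoidable if the benchmark plays all the rounds. A second algorithm needs no block length. Up to a factor $O(M^2\log^2N)$ and an additive term of order $\sqrt N$, it matches the best candidate's regret on a $1/\log N$ fraction of the rounds under worst-case restarts, where each run is forgiven a square-root start-up cost. As applications, we tune SW-TS without knowing the amount of non-stationarity, and we remove the knowledge of the path length from a recent bound for linear bandits with oblivious round-specific action sets.

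## 1. Introduction

In a Multi-Armed Bandit (MAB) problem, a learner repeatedly picks an action and observes only the reward of that action. When the expected rewards change over time, performance is measured by the *dynamic pseudo-regret*, the loss with respect to the best action of each round. A simple and widely used way of coping with change is to discard all the observations older than $\tau$ rounds (Garivier & Moulines, 2011; Combes & Proutiere, 2014). Trovò, Paladino, Restelli, and Gatti (2020) combined this idea with Thompson Sampling. They studied the resulting algorithm, SW-TS, under abrupt changes, smooth changes, and both together.

Their prescribed windows depend on quantities that a learner rarely knows, such as the number of breakpoints. Moreover, their sensitivity analysis compares the prescribed window with the best window *in hindsight* and finds that the two differ. With abrupt changes, the prescription is $N^{0.5}$ and the best value is close to $N^{0.7}$. This suggests a question that minimax analyses do not answer: can a learner do as well as the best window on the instance it actually faces?

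The Bandit-over-Bandit (BOB) method of Cheung, Simchi-Levi, and Zhu (2022) gives a partial answer. It runs one window per block of $H$ rounds and passes the total reward of the block to an adversarial bandit algorithm. That total can move by order $H$ from block to block merely because the optimal reward moves, and this costs $\tilde O(\sqrt{MHN})$. For windows up to $\sqrt N$, the cost is of order $N^{3/4}$, which can be far larger than the regret of the best window.

Our approach rests on two facts. If two policies share the rounds of a block at random, the optimal reward cancels from the difference of their scores, up to a fluctuation of order $\sqrt H$. What remains is a difference of two regrets, which are *nonnegative* because the benchmark is optimal in every round. Thus, the variance of the comparison is controlled by the regret itself.

Our contributions, all for oblivious environments with rewards in $[0,1]$, are the following:

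- We give an algorithm, Paired Selection (PS), that satisfies an oracle inequality with leading constant one for any $M$ base policies (Theorem 1). The benchmark is the actual regret of the best policy when it is restarted every $H$ rounds and the rounds are split between two copies. With $H\approx\sqrt N$ and logarithmically many windows, the regret is at most $1+\varepsilon$ times the benchmark plus $\tilde O(\sqrt N/\varepsilon)$.
- We prove that, for general base policies and an even split, the remainder $\sqrt{MN}+MH$ cannot be improved beyond logarithms. We also prove that the split cannot be dropped from the benchmark (Theorem 2).
- We give a second algorithm, Audited Selection (AS), that has no block length and therefore covers windows of any size (Theorem 3). It loses a factor $O(M^2\log^2N)$, and its benchmark is the regret on a thinned sequence of rounds under worst-case restarts.
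- Using published bounds for the base policies, we obtain the rates targeted by Trovò et al. (2020) for separated arms without knowing their parameters (Corollary 2). We also obtain regret $\tilde O(d\sqrt N+d^{5/6}V^{1/3}N^{2/3})$ for linear bandits with oblivious round-specific action sets and unknown path length $V$ (Corollary 3).

## 2. Related Works

Fiandri, Metelli, and Trovò (2024) found errors in the original analysis of SW-TS and gave a new bound for a known window. We use their bound in one corollary, and we use no proof from Trovò et al. (2020).

Minimax rates can be attained without prior knowledge by dedicated algorithms based on randomly scheduled exploration (Auer, Gajane, & Ortner, 2019; Suk & Kpotufe, 2022; Suk, 2024). The MASTER reduction of Wei and Luo (2021) does so for base algorithms that output optimistic estimates of the optimal reward. Wang (2022) builds such estimates from anytime, high-probability static regret bounds. These results guarantee a rate in a prescribed measure of non-stationarity. They do not compare the learner with what a given policy achieves on the instance. Instance-dependent bounds are known for two slowly varying arms with known drift (Krishnamurthy & Gopalan, 2021) and for environments with no significant shift (Suk, 2024).

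General model selection methods require stability of the base algorithms (Agarwal, Luo, Neyshabur, & Schapire, 2017) or a stationary environment (Pacchiano et al., 2020). BOB requires neither and is the closest predecessor of PS. It is still the tool proposed for linear bandits with round-specific action sets, where the $V^{1/3}N^{2/3}$ bound of Hu, Yao, Zhang, and Zhou (2026) assumes that $V$ is known.

Several ingredients of our algorithms are borrowed. Comparing two plays to cancel a common term appears in multi-point bandit optimization (Agarwal, Dekel, & Xiao, 2010) and in action centering (Greenewald, Tewari, Murphy, & Klasnja, 2017). Letting two bandit algorithms play against each other is the sparring scheme of Ailon, Karnin, and Joachims (2014). Second-order bounds for the log-barrier are due to Foster, Li, Lykouris, Sridharan, and Tardos (2016) and Wei and Luo (2018). Turning a second-order bound into a self-bounding inequality is a standard step (Gaillard, Stoltz, & van Erven, 2014). AS takes its random dyadic schedule from Auer et al. (2019) and Wei and Luo (2021). Its structure is closest to that of Zhang (2026), who tests a main learner against subroutines on dyadic intervals to obtain optimal switching regret with $K$ arms. In AS, both the main learner and its challengers are black boxes.

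## 3. Problem Formulation

An *environment* is a sequence of $N$ rounds fixed in advance. In round $t$, the learner sees an action set $\mathcal A_t$, plays $a_t\in\mathcal A_t$, and receives feedback that includes a reward $x_t\in[0,1]$ with mean $\mu_t(a_t)$. Given the action, the feedback is independent of the past. Let $\mu_t^*:=\sup_a\mu_t(a)$ and $\Delta_t(a):=\mu_t^*-\mu_t(a)\in[0,1]$. The dynamic pseudo-regret of a policy $\mathfrak U$, or simply its regret, is

$$\overline R_N(\mathfrak U):=\mathbb E\Big[\sum_{t=1}^N\Delta_t(a_t)\Big].$$

We place no restriction on how the means change.

We are given base policies $\mathfrak U_1,\dots,\mathfrak U_M$, and we write $[M]:=\{1,\dots,M\}$. A *fresh copy* of a policy starts with no data, has its own randomness, and sees only the rounds assigned to it. Our main example is SW-TS with $M$ different windows. For Bernoulli arms, SW-TS with window $\tau$ samples each arm's Beta posterior, computed from a uniform prior and the last $\tau$ rounds it has played, and pulls the arm with the largest sample.

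### 3.1 Split Benchmark

Fix an integer $m\ge2$ and a multiple $H$ of $m$. We assume that $H$ divides $N$, since playing the leftover rounds arbitrarily costs less than $H$. Cut the horizon into *blocks* of $H$ rounds, and each block into *groups* of $m$ consecutive rounds. Independently in each group, one uniformly chosen round goes to *lane* 2 and the others go to lane 1.

Let $\rho^\ell_{b,k}$ be the expected regret of a fresh copy of $\mathfrak U_k$ that plays the rounds of lane $\ell$ in block $b$. The *split benchmark* is

$$R^\star:=\min_k\sum_b\rho^1_{b,k}+\min_k\sum_b\rho^2_{b,k}.$$

This is a regret actually incurred on the given environment, not an upper bound. For $m=2$, it is the regret of two copies of the best policy that share the rounds evenly. For large $m$, the first copy keeps a fraction $1-1/m$ of the rounds, and the second term is at most $N/m$.

### 3.2 Restart-Robust Benchmark

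Let $N\ge4$, $\Lambda:=\lfloor\log_2N\rfloor+2$ and $n:=\lfloor N/\Lambda\rfloor$. Cut the first $n\Lambda$ rounds into $n$ groups of $\Lambda$ consecutive rounds. A *selection* $\pi$ picks one round from each group. For an interval $I\subseteq[n]$ of groups, let $r_k(I;\pi)$ be the expected regret of a fresh copy of $\mathfrak U_k$ on the selected rounds of $I$. Given $D\ge\ln N$, define

$$W_k:=\mathbb E_\pi\Big[\max_{I_1,I_2,\dots}\sum_i\Big(r_k(I_i;\pi)-\sqrt{D|I_i|}\Big)\Big],$$

where $\pi$ is uniform and the maximum is over families of disjoint intervals, including the empty family.

Thus, $W_k$ is the regret of $\mathfrak U_k$ under the worst schedule of restarts, when a run of length $s$ is forgiven $\sqrt{Ds}$. With $K$ arms, the natural choice of $D$ is of order $K\ln N$. If restarts cost more than this allowance, $W_k$ may exceed the regret of an uninterrupted run.

## 4. Paired Selection Algorithm

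### 4.1 The Algorithm

PS keeps one bandit learner per lane, whose arms are the base policies. In each block, the two learners draw a policy each. Each learner is then charged the normalized reward of the other lane minus that of its own. The algorithm is passive, as it performs no test for changes.

**Algorithm 1** PS

1. **Input:** base policies, horizon $N$, block length $H$, group size $m$.
2. Set $\Gamma=M\ln N$, $w_1=\frac m{m-1}$, $w_2=m$, and $G^1=G^2=0\in\mathbb R^M$.
3. **For** each block $b=1,\dots,N/H$:
   1. Set $\eta_b=\sqrt{\Gamma/(4\Gamma H^2+\sum_{s<b}Z_s^2)}$.
   2. For $\ell=1,2$, let $p_b^\ell$ minimize $\langle p,G^\ell\rangle-\eta_b^{-1}\sum_k\ln(Mp_k)$ over the simplex. Draw $J_b^\ell\sim p_b^\ell$, independently for the two lanes.
   3. Draw the lanes. Run a fresh copy of $\mathfrak U_{J_b^\ell}$ on lane $\ell$, and let $Y_b^\ell$ be its total reward.
   4. Set $Z_b=w_1Y_b^1-w_2Y_b^2$, $z_b^1=-Z_b$ and $z_b^2=Z_b$.
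   5. For $\ell=1,2$, add $z_b^\ell/p^\ell_{b,J_b^\ell}$ to coordinate $J_b^\ell$ of $G^\ell$.

### 4.2 Finite-Time Analysis in Arbitrary Settings

All the proofs are in the appendices.

**Theorem 1.** *Let $M\ge2$ and $\Gamma=M\ln N$. For any base policies and any environment,*

$$\overline R_N(\mathrm{PS})\le R^\star+5\sqrt{m\Gamma HR^\star}+8\sqrt{m\Gamma N}+30\,m\Gamma H.$$

*In particular, simultaneously for all $\varepsilon\in(0,1]$,*

$$\overline R_N(\mathrm{PS})\le(1+\varepsilon)R^\star+8\sqrt{m\Gamma N}+\frac{37\,m\Gamma H}{\varepsilon}.$$

Where the overhead of BOB multiplies $H$ by the horizon, Theorem 1 multiplies it by the regret of the best policy.

Let **PS-TS** denote PS with $m=2$, with $H$ the smallest power of two that is at least $2\sqrt N$, and with SW-TS for $\tau\in\{2,4,\dots,H/2\}$ as base policies. We take $N\ge16$. Since $\Gamma=O(\ln^2N)$, Theorem 1 gives the following.

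**Corollary 1.** *For any Bernoulli arms with arbitrarily changing means, and for all $\varepsilon\in(0,1]$,*

$$\overline R_N(\text{PS-TS})\le(1+\varepsilon)R^\star+O\big(\varepsilon^{-1}\sqrt N\ln^2N\big).$$

*Hence $\overline R_N(\text{PS-TS})\le(1+o(1))R^\star$ whenever $R^\star/(\sqrt N\ln^2N)\to\infty$.*

No analysis of Thompson Sampling enters this statement. The same inequality holds for logarithmically many discount factors or priors.

### 4.3 Finite-Time Analysis in the Abruptly and Smoothly Changing Setting

Consider the setting of Trovò et al. (2020). There are $K$ Bernoulli arms and $B_N$ breakpoints, and away from the breakpoints each mean moves by at most $\sigma$ per round. Let $\mathcal F_{\Delta,N}$ be the set of rounds in which two means differ by less than $\Delta$. Combining Theorem 1 with the bound of Fiandri et al. (2024) gives the following.

**Corollary 2.** *In this setting, simultaneously for every window $\tau$ in the grid and every $\Delta\in(0,1]$ with $12\sigma\tau\le\Delta$,*

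$$\overline R_N(\text{PS-TS})=O\Big(K\Big(|\mathcal F_{\Delta,N}|+\tau B_N+\frac{N\ln N}{\Delta^2\tau}\Big)+\sqrt N\ln^2N\Big).$$

*In particular, let $K$, $\Delta$ and $\alpha\in[0,1)$ be fixed. If $B_N=O(N^\alpha)$, $|\mathcal F_{\Delta,N}|=O(N^\beta)$ and $12\sigma N^{(1-\alpha)/2}\le\Delta$, then*

$$\overline R_N(\text{PS-TS})=\tilde O\big(N^\beta+N^{\frac{1+\alpha}2}\big).$$

This is the order that Trovò et al. (2020) state for a window chosen with knowledge of $\alpha$. PS-TS knows none of $\alpha,\beta,\sigma,\Delta$.

### 4.4 Lower Bounds

The next result holds for every learner, including one that knows the code of the base policies.

**Theorem 2.** *There is a universal $c>0$ such that the following holds whenever $M\ge4$, $4$ divides $H$, $H$ divides $N$, and $N\ge MH$.*

*(i) Let $m=2$. There are $M$ base policies such that every policy has regret at least $c(\sqrt{MN}+MH)$ in some environment with $R^\star=0$.*

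*(ii) There are $M$ base policies such that every policy has regret at least $c\sqrt{MHN}$ in some environment in which one base policy, playing all the rounds and restarted every $H$ rounds, has zero regret.*

By part (i), the remainder in Theorem 1 is optimal up to logarithms for $m=2$ and fixed $\varepsilon$, even if any constant is allowed in front of $R^\star$. By part (ii), no general method can improve on BOB polynomially unless the benchmark is changed. The constructions use purpose-built policies and, in part, an infinite action set. They concern general reductions and are not lower bounds for the family of SW-TS policies.

## 5. Audited Selection Algorithm

Theorem 2(i) shows that the term $MH$ cannot be removed from Theorem 1. We now show that the block length can be dispensed with under the benchmark of Section 3.2.

### 5.1 The Algorithm

AS runs one base policy, the *incumbent*, and occasionally *audits* it by running a challenger alongside. A challenger that falls behind is stopped early, which keeps audits cheap. The number of audits won by challengers serves as an estimate of the incumbent's regret.

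Let $\mathcal D$ be the set of dyadic intervals $\{(i-1)2^e+1,\dots,i2^e\}$ contained in $[n]$. There are at most $2n$ of them. For $I\in\mathcal D$, set

$$h_I:=4\sqrt{D|I|},\qquad h:=4\sqrt{Dn},\qquad q_I:=h_I/h,\qquad \ell(I):=1+\log_2|I|.$$

**Algorithm 2** AS

1. **Input:** base policies, horizon $N$, allowance $D\ge\ln N$.
2. **Lanes.** In each group, assign the $\Lambda$ rounds to lanes $0,\dots,\Lambda-1$ by an independent uniform permutation. Let $x_v^\ell$ be the reward of lane $\ell$ in group $v$.
3. **Incumbent.** Lane 0 proceeds in cycles $i=1,2,\dots$. In each cycle, the $M$ policies take one *turn* each. A turn starts a fresh copy. It ends after the first group by which at least $2^i\Lambda$ alarms have been raised during the turn.
4. **Audits.** At the start of each $I\in\mathcal D$, draw $k_I$ uniformly from $[M]$. With probability $q_I$, start a fresh copy of $\mathfrak U_{k_I}$ on lane $\ell(I)$. After each group, update its *lead*, the sum of $x_v^{\ell(I)}-x_v^0$ over the groups of $I$ played so far.
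   1. Abort the audit as soon as its lead is below $-2h_I$.
   2. At the end of $I$, raise an *alarm* if the audit was not aborted and its lead is at least $2h_I$.
5. **Idle lanes.** In a round of a lane $\ell\ge1$ with no running audit, play an independent draw of the action that the incumbent would choose in that round, given its state at the start of the group. Discard the feedback.

The fewer than $\Lambda$ rounds after the last group are played arbitrarily.

### 5.2 Finite-Time Analysis in Arbitrary Settings

**Theorem 3.** *For any base policies, any environment, and any $D\ge\ln N$,*

$$\overline R_N(\mathrm{AS})\le1200\,M^2\Lambda^2\Big(\min_kW_k+4\sqrt{Dn}\Big).$$

For SW-TS with all the dyadic windows up to $N$, the factor in front is $O(\ln^4N)$. More generally, suppose that some base policy satisfies $r_k(I;\pi)\le\sqrt{D|I|}+\sum_{v\in I}\nu_v$ for all $I$ and $\pi$, with nonnegative numbers $\nu_v$ that may depend on the instance in any way. Then $W_k\le\sum_v\nu_v$. Thus, AS inherits every guarantee of this form without knowing which policy has it.

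### 5.3 Finite-Time Analysis in the Variation-Bounded Setting

Measure change by a pseudometric between rounds. The *variation* of a sequence of rounds is the sum of the distances between its consecutive rounds. Let $V$ be the variation of the environment.

**Assumption 1.** *There are $c_1\ge1$ and $c_2>0$ such that, for each $s\le N$, we have a policy $\mathfrak V_s$ whose regret is at most $c_1\sqrt s+c_2sV'$ on every subsequence of the environment with at most $s$ rounds and variation $V'$.*

**Corollary 3.** *Under Assumption 1, let $D=\max\{16c_1^2,\ln N\}$. With at most $\Lambda$ base policies that do not depend on $V$,*

$$\overline R_N(\mathrm{AS})=O(\ln^4N)\cdot\Big(\sqrt{DN}+c_1^{2/3}(c_2V)^{1/3}N^{2/3}\Big).$$

We give two instances.

*Linear bandits with round-specific action sets.* Let $\mu_t(a)=\langle a,\theta_t\rangle$, with $\theta_t$ and the compact sets $\mathcal A_t$ in the unit ball of $\mathbb R^d$. Let $V=\sum_t\|\theta_{t+1}-\theta_t\|_2$. Hu et al. (2026, Lemma 1) give a policy with regret $\tilde O(d\sqrt s+\sqrt d\,s\,\delta)$ on $s$ rounds, whenever some fixed $\theta$ in the unit ball satisfies $|\langle a,\theta_t-\theta\rangle|\le\delta$ throughout. The policy does not need $\delta$. Take $\theta$ to be the first parameter, and pad shorter sequences by repeating their last round. Then Assumption 1 holds with $c_1=\tilde O(d)$ and $c_2=\tilde O(\sqrt d)$, so

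$$\overline R_N(\mathrm{AS})=\tilde O\big(d\sqrt N+d^{5/6}V^{1/3}N^{2/3}\big).$$

This is the bound that they prove for known $V$. Their result also allows adaptive action sets, while ours does not.

*Any problem with a static regret bound.* Let the action set be fixed. Suppose that for each $s$ some policy has expected regret at most $c_1\sqrt s$ against every fixed action, on any sequence of at most $s$ rounds. Use the distance $\sup_a|\Delta_t(a)-\Delta_{t'}(a)|$. Comparing with actions whose gap in the first round tends to zero shows that Assumption 1 holds with $c_2=1$. Corollary 3 then makes the restarting scheme of Besbes, Gur, and Zeevi (2015) parameter-free. Only the gaps need bounded variation, and the optimal reward may move arbitrarily.

## 6. Conclusions and Future Work

We showed that the best window in hindsight, and more generally the best of several arbitrary policies, can be matched in any oblivious environment, provided the benchmark is restarted and plays a random share of the rounds. PS achieves this with leading constant one and a remainder that is optimal up to logarithms. AS removes the block length at the price of a multiplicative factor.

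We did not optimize the constants, and we report no experiments. It remains open whether the factor $M^2\Lambda^2$ in Theorem 3 can be replaced by a constant, and whether a similar inequality holds when the environment reacts to the learner.

## References

Agarwal, A., Dekel, O., & Xiao, L. (2010). Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*.

Agarwal, A., Luo, H., Neyshabur, B., & Schapire, R. E. (2017). Corralling a band of bandit algorithms. In *COLT*.

Ailon, N., Karnin, Z., & Joachims, T. (2014). Reducing dueling bandits to cardinal bandits. In *ICML*.

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 48–77.

Auer, P., Gajane, P., & Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. In *COLT*.

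Besbes, O., Gur, Y., & Zeevi, A. (2015). Non-stationary stochastic optimization. *Operations Research*, 63(5), 1227–1244.

Cheung, W. C., Simchi-Levi, D., & Zhu, R. (2022). Hedging the drift: Learning to optimize under nonstationarity. *Management Science*, 68(3), 1696–1713.

Combes, R., & Proutiere, A. (2014). Unimodal bandits: Regret lower bounds and optimal algorithms. In *ICML*.

Fiandri, M., Metelli, A. M., & Trovò, F. (2024). Sliding-window Thompson sampling for non-stationary settings. arXiv:2409.05181.

Foster, D. J., Li, Z., Lykouris, T., Sridharan, K., & Tardos, É. (2016). Learning in games: Robustness of fast convergence. In *NIPS*.

Gaillard, P., Stoltz, G., & van Erven, T. (2014). A second-order bound with excess losses. In *COLT*.

Garivier, A., & Moulines, E. (2011). On upper-confidence bound policies for switching bandit problems. In *ALT*.

Greenewald, K., Tewari, A., Murphy, S., & Klasnja, P. (2017). Action centered contextual bandits. In *NIPS*.

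Hu, Z., Yao, Y., Zhang, J., & Zhou, Z. (2026). Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891.

Krishnamurthy, R., & Gopalan, A. (2021). On slowly-varying non-stationary bandits. arXiv:2110.12916.

Pacchiano, A., Phan, M., Abbasi-Yadkori, Y., Rao, A., Zimmert, J., Lattimore, T., & Szepesvári, C. (2020). Model selection in contextual stochastic bandit problems. In *NeurIPS*.

Suk, J. (2024). Adaptive smooth non-stationary bandits. arXiv:2407.08654.

Suk, J., & Kpotufe, S. (2022). Tracking most significant arm switches in bandits. In *COLT*.

Trovò, F., Paladino, S., Restelli, M., & Gatti, N. (2020). Sliding-window Thompson sampling for non-stationary settings. *Journal of Artificial Intelligence Research*, 68, 311–364.

Wang, Y. (2022). On adaptivity in non-stationary stochastic optimization with bandit feedback. arXiv:2210.05584.

Wei, C.-Y., & Luo, H. (2018). More adaptive algorithms for adversarial bandits. In *COLT*.

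Wei, C.-Y., & Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In *COLT*.

Zhang, M. (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

## Appendix A. Preliminaries

The first lemma is the standard log-barrier bound, proved here in the form we need. Let $\psi(p):=-\sum_k\ln(Mp_k)$. On the simplex, $\psi$ is nonnegative and vanishes at the uniform distribution.

**Lemma 1.** *Let $\Gamma\ge1$, $z_1,\dots,z_T\in[-H,H]$ and $J_1,\dots,J_T\in[M]$. Set $\eta_b=\sqrt{\Gamma/(4\Gamma H^2+\sum_{s<b}z_s^2)}$. Let $p_b$ minimize $F_b(p):=\psi(p)/\eta_b+\sum_{s<b}\langle p,g_s\rangle$ over the simplex, where $g_s:=z_se_{J_s}/p_{s,J_s}$. Then every $u$ in the simplex with $\psi(u)\le\Gamma$ satisfies*

$$\sum_{b=1}^T\langle p_b-u,g_b\rangle\le2\Gamma H+3\Big(\Gamma\sum_{b=1}^Tz_b^2\Big)^{1/2}.$$

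*Proof.* The Bregman divergence of $\psi$ is $\mathrm{Br}(p,q)=\sum_k\big(p_k/q_k-1-\ln(p_k/q_k)\big)$, a sum of nonnegative terms. Since $\psi\ge0$, $\eta_{b+1}\le\eta_b$, and $p_b$ minimizes $F_b$,

$$F_{b+1}(p_{b+1})\ge F_b(p_{b+1})+\langle p_{b+1},g_b\rangle\ge F_b(p_b)+\frac{\mathrm{Br}(p_{b+1},p_b)}{\eta_b}+\langle p_{b+1},g_b\rangle.$$

Put $y=p_{b+1,J_b}/p_{b,J_b}$. Maximizing over $y>0$ and using $|\eta_bz_b|\le1/2$, we get

$$\langle p_b-p_{b+1},g_b\rangle-\frac{\mathrm{Br}(p_{b+1},p_b)}{\eta_b}\le z_b(1-y)-\frac{y-1-\ln y}{\eta_b}\le\frac{\eta_bz_b-\ln(1+\eta_bz_b)}{\eta_b}\le\eta_bz_b^2.$$

Hence $F_{b+1}(p_{b+1})\ge F_b(p_b)+\langle p_b,g_b\rangle-\eta_bz_b^2$. Summing over $b$, with $F_1(p_1)=0$ and $F_{T+1}(p_{T+1})\le F_{T+1}(u)$, gives

$$\sum_b\langle p_b-u,g_b\rangle\le\frac\Gamma{\eta_{T+1}}+\sum_b\eta_bz_b^2.$$

The first term is at most $2\Gamma H+(\Gamma\sum_bz_b^2)^{1/2}$. Since $z_b^2\le4\Gamma H^2$, we have $\eta_b\le(\Gamma/\sum_{s\le b}z_s^2)^{1/2}$ whenever $z_b\ne0$. So the second term is at most $2(\Gamma\sum_bz_b^2)^{1/2}$. ∎

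The next lemma is a dyadic stopping argument of Calderón–Zygmund type.

**Lemma 2.** *Let $s_1,\dots,s_n\in[0,1]$ and $S(I):=\sum_{v\in I}s_v$. With $h_I$ and $h$ as in Section 5.1,*

$$S([n])\le6\sum_{I\in\mathcal D}h_I\,\mathbb 1\{S(I)\ge4h_I\}+14h.$$

*Proof.* We define a residual $e(I)<4h_I$ from the bottom up. For a singleton, let $e(\{v\})=s_v$. For a longer interval $I$, let $\tilde e(I)$ be the sum of the residuals of its two halves. Then $\tilde e(I)\le S(I)$ and $\tilde e(I)<4\sqrt2\,h_I<6h_I$. If $\tilde e(I)\ge4h_I$, mark $I$ and set $e(I)=0$. Otherwise set $e(I)=\tilde e(I)$.

The total $S([n])$ equals the sum of $\tilde e(I)$ over the marked intervals plus the residuals of the maximal intervals of $\mathcal D$. Every marked interval has $S(I)\ge4h_I$. The maximal intervals have distinct lengths, so their residuals sum to at most $4h\sum_{i\ge0}2^{-i/2}\le14h$. ∎

Finally, we quote two results. Lemma 3 is used only for Corollary 2, and Lemma 4 only for Theorem 2.

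**Lemma 3** (Fiandri et al., 2024, general analysis of Beta-SWTS)**.** *Run SW-TS with window $\tau$ for $T$ rounds, where $2\le\tau\le T$, on Bernoulli arms with arbitrary means. Call a round $u\ge2$ $\delta$-separated if, over the rounds $\max\{1,u-\tau\},\dots,u-1$, the smallest mean of the arm that is optimal at $u$ exceeds the largest mean of the other arms by at least $\delta>0$. Let $\mathcal F$ be the set of all the other rounds. Then each arm is pulled while suboptimal $O\big(|\mathcal F|+T\ln\tau/(\delta^2\tau)\big)$ times in expectation.*

**Lemma 4** (Auer, Cesa-Bianchi, Freund, & Schapire, 2002, Theorem 5.1 and its proof)**.** *There is a universal $c_0>0$ such that for all $T\ge M\ge2$ there is $\delta\in(0,1/2)$ with the following property. Every policy has regret at least $c_0\sqrt{MT}$ over $T$ rounds on one of the $M$ stationary Bernoulli instances in which one arm has mean $1/2+\delta$ and the others have mean $1/2$.*

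## Appendix B. Paired Selection: Proofs

*Proof of Theorem 1.* Write $R:=\overline R_N(\mathrm{PS})$. Note that $1/w_1+1/w_2=1$, that $w_1\le w_2=m$, and that lane $\ell$ has $H/w_\ell$ rounds in each block. Let $L_b^\ell$ be the sum of $\Delta_t(a_t)$ over lane $\ell$ in block $b$. Both $w_\ell Y_b^\ell$ and $w_\ell L_b^\ell$ lie in $[0,H]$, so $|Z_b|\le H$.

**The optimal reward cancels.** Let $s_t=w_1$ if round $t$ is in lane 1, and $s_t=-w_2$ otherwise. Let $\zeta_t=x_t-\mu_t(a_t)$. Then

$$Z_b=\xi_b-w_1L_b^1+w_2L_b^2,\qquad \xi_b:=\sum_{t\in\text{block }b}s_t\mu_t^*+\sum_{t\in\text{block }b}s_t\zeta_t.\tag{1}$$

Condition on the earlier blocks and on $J_b^1,J_b^2$. A group whose lane-2 round is $U$ contributes

$$w_1\sum_{t\in\text{group}}\mu_t^*-(w_1+w_2)\mu_U^*$$

to the first sum in $\xi_b$. This has mean zero, because $U$ is uniform and $(w_1+w_2)/m=w_1$. Its variance is at most $(w_1+w_2)^2/4\le m^2$. The $H/m$ groups are independent, so the first sum has second moment at most $mH$.

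Given the lanes, the second sum is a sum of martingale differences. Its second moment is at most $\frac14\sum_ts_t^2=\frac H4(w_1+w_2)\le\frac{mH}2$, and it is uncorrelated with the first sum. Thus, under the conditioning,

$$\mathbb E[\xi_b]=0,\qquad\mathbb E[\xi_b^2]\le\tfrac32mH.\tag{2}$$

**The variance is controlled by the regret.** For $x,y\in[0,H]$ we have $(x-y)^2\le H(x+y)$. By (1) and (2),

$$\mathbb E[Z_b^2]\le3mH+2mH\,\mathbb E[L_b^1+L_b^2].$$

Summing over the blocks,

$$Q:=\sum_b\mathbb E[Z_b^2]\le3mN+2mHR.\tag{3}$$

**Regret of each lane.** Fix a lane $\ell$, and let $\ell'$ be the other lane. Let $g_b^\ell$ be the vector added to $G^\ell$ in block $b$. The environment is oblivious, and each copy sees only its own lane. Hence, given the earlier blocks and $J_b^1,J_b^2$, the mean of $L_b^\ell$ is $\rho^\ell_{b,J_b^\ell}$. The two draws are conditionally independent, so (1) and (2) give

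$$\mathbb E[g^\ell_{b,k}\mid\text{earlier blocks}]=w_\ell\rho^\ell_{b,k}-w_{\ell'}\langle p_b^{\ell'},\rho_b^{\ell'}\rangle.$$

The last term does not depend on $k$. Therefore, for every fixed $u$ in the simplex,

$$\mathbb E\sum_b\langle p_b^\ell-u,g_b^\ell\rangle=w_\ell\,\mathbb E\sum_b\langle p_b^\ell-u,\rho_b^\ell\rangle.$$

Let $j$ minimize $\sum_b\rho^\ell_{b,k}$ over $k$, and take $u=(1-1/N)e_j+\mathbf 1/(MN)$. Then $\psi(u)\le\Gamma$. Since $0\le w_\ell\rho^\ell_{b,k}\le H$, we also have $w_\ell\sum_b\langle u-e_j,\rho_b^\ell\rangle\le1\le\Gamma H$. Lemma 1 and Jensen's inequality yield

$$w_\ell\Big(\mathbb E\sum_bL_b^\ell-\min_k\sum_b\rho^\ell_{b,k}\Big)\le3\sqrt{\Gamma Q}+3\Gamma H.$$

**Pseudo-regret.** Divide by $w_\ell$, add the two lanes, and use (3). This gives

$$R\le R^\star+A_0+\sqrt{A_1R},\qquad A_0:=3\sqrt{3m\Gamma N}+3\Gamma H,\qquad A_1:=18m\Gamma H.$$

An inequality $R\le A+\sqrt{A_1R}$ implies $\sqrt R\le\sqrt A+\sqrt{A_1}$, and hence $R\le A+\sqrt{AA_1}+A_1$. With $A=R^\star+A_0$, we obtain

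$$R\le R^\star+\sqrt{A_1R^\star}+\tfrac32(A_0+A_1).$$

Since $m\ge2$, this gives the first claim. The second follows from $5\sqrt{xy}\le\varepsilon x+25y/(4\varepsilon)$. ∎

*Proof of Corollary 2.* Fix $\tau$, a block, a lane, and the lane's rounds $t_1<\dots<t_{H/2}$ in that block. If $u-\tau\le u'<u$, then $t_u-t_{u'}\le2\tau+1\le3\tau$.

Suppose that $u\ge2$, that $t_u\notin\mathcal F_{\Delta,N}$, and that no breakpoint lies in $(t_{\max\{1,u-\tau\}},t_u]$. Then every mean in the window is within $3\sigma\tau\le\Delta/4$ of its value at $t_u$, so step $u$ is $\Delta/2$-separated. Each breakpoint violates the last condition for at most $\tau$ steps of the lane.

Apply Lemma 3 with $T=H/2$, and sum over arms, lanes and blocks. Since $N/H\le N/\tau$,

$$R^\star=O\Big(K\Big(|\mathcal F_{\Delta,N}|+\tau B_N+\frac{N\ln N}{\Delta^2\tau}\Big)\Big).$$

Corollary 1 with $\varepsilon=1$ gives the first claim. For the second, take the largest window in the grid that does not exceed $N^{(1-\alpha)/2}$. ∎

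## Appendix C. Lower Bounds: Proofs

*Proof of Theorem 2.* We first obtain the term $\sqrt{MN}$ in (i). Take $M$ Bernoulli arms, and let $\mathfrak U_k$ always pull arm $k$. On the instances of Lemma 4 we have $R^\star=0$, and every policy has regret at least $c_0\sqrt{MN}$ on one of them. It remains to prove a bound of order $MH$ for (i), since we may then use whichever construction gives the larger bound, and to prove (ii).

**A common construction.** We use additive secret sharing. The actions are the pairs $(k,y)\in[M]\times[0,1)$. The first half of each block is divided into *slots*. A slot is a group of two rounds for (i), and a single round for (ii).

For each block $b$, index $k$ and slot, draw an independent uniform *share* in $[0,1)$. The *key* $\kappa_{b,k}$ is the sum modulo one of the shares of $k$ in block $b$. Rewards are as follows:

- In the first half of a block, action $(k,y)$ pays $(1\pm s)/2$, where $s$ is the current share of $k$ and the sign is a fair coin. Every action has mean $1/2$, and the reward reveals $s$.
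- In the second half of block $b$, action $(k,\kappa_{b,k})$ pays a value $Y_{b,k}\in\{0,1\}$ specified below. Every other action pays $0$.

Policy $\mathfrak U_k$ plays $(k,0)$ until it has one share for each slot, and then plays $(k,\kappa_{b,k})$. It collects all its shares exactly at the end of the first half. For (i), this holds in either lane. For (ii), it holds when the policy plays all the rounds.

A learner *opens* $k$ in block $b$ if it plays index $k$ in every slot of that block. It can open at most two indices per block in (i), and at most one in (ii). If it does not open $k$, then $\kappa_{b,k}$ is uniform given the shares it has seen and everything outside the shares of $k$ in that block. By induction over the second half, it then almost surely never plays $(k,\kappa_{b,k})$ in that block.

Below, we bound the regret averaged over the randomness of the construction. Some realization, which is an oblivious environment, then has at least this regret.

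**The term $MH$ in (i).** In environment $j$, let $Y_{b,k}=\mathbb 1\{k=j\}$. Policy $\mathfrak U_j$ has zero regret in both lanes, so $R^\star=0$.

Consider also the null environment with $Y\equiv0$, coupled through the same shares, coins and learner randomness. The runs in environment $j$ and in the null environment agree almost surely until the learner first opens $j$. In the null run, at most $M/2$ indices are opened during the first $\lfloor M/4\rfloor$ blocks. So some $j$ stays unopened during these blocks with probability at least $1/2$. On this event, in environment $j$, the learner loses $H/2$ in each of these blocks. Its regret is therefore at least

$$\frac12\Big\lfloor\frac M4\Big\rfloor\frac H2\ge\frac{MH}{32}.$$

**Part (ii).** Take $\delta$ from Lemma 4 with $T=N/H\ge M$. Draw independent uniform variables $U_b$. In environment $j$, let

$$Y_{b,k}=\mathbb 1\big\{U_b\le\tfrac12+\delta\,\mathbb 1\{k=j\}\big\}.$$

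Since $Y_{b,j}\ge Y_{b,k}$ for all $k$, policy $\mathfrak U_j$ has zero regret.

Let $k_b$ be the index opened in block $b$, with $k_b=1$ if none is opened. It is chosen independently of $U_b$. In each round of the second half, the learner earns at most $Y_{b,k_b}$, and its observations depend on $U_b$ only through $Y_{b,k_b}$. Hence, by simulating the shares, the learner defines a policy for the stationary instances of Lemma 4 that pulls arm $k_b$ at time $b$. The learner's regret is at least $\frac H2\,\delta\sum_b\mathbb P(k_b\ne j)$. By Lemma 4, for some $j$ this is at least

$$\frac H2\,c_0\sqrt{MN/H}=\frac{c_0}2\sqrt{MHN}.\qquad∎$$

## Appendix D. Audited Selection: Proofs

*Proof of Theorem 3.* Let $j$ minimize $W_k$, and write $W:=W_j$. Let $\Delta_v^\ell$ be the gap of the action played in lane $\ell$ of group $v$. Set $S(I):=\sum_{v\in I}\Delta_v^0$ and $S:=S([n])$. Let $A$ be the total number of alarms.

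**Shadow runs.** Represent the feedback of each round as a function of the action and of an independent random variable attached to that round. For each $I\in\mathcal D$ and $k\in[M]$, define a *shadow run* of a fresh copy of $\mathfrak U_k$ on lane $\ell(I)$ over the whole of $I$. If the audit of $I$ is launched with $k_I=k$, it follows this run until it is aborted. Let $L_k(I)$ be the sum of the gaps of the shadow run. Let $\mathcal S_{I,k}$ be the event that its lead never drops below $-2h_I$ and ends at $2h_I$ or more. We use two facts.

*(a) Independence.* The audit of $I$ affects lane 0 only through an alarm at the end of $I$, and no other audit uses lane $\ell(I)$ during $I$. Hence the path of lane 0 up to the end of $I$, together with the shadow runs on $I$, is independent of $k_I$ and of the coin that launches the audit. Moreover, given the assignment $\Pi$ of all the rounds to lanes, $L_k(I)$ and $S(I)$ are independent, because they are functions of disjoint sets of independent variables.

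*(b) Concentration.* Every lane's round is uniform within its group. So, given the earlier groups, the reward plus the gap of any lane has mean equal to the average of $\mu_t^*$ over the group. This sum lies in $[0,2]$. Consequently, the lead of a shadow run differs from the cumulative gap of lane 0 minus the cumulative gap of the shadow run by a martingale with increments in $[-2,2]$. Let $\mathcal E_{I,k}$ be the event that this martingale exceeds $h_I$ in absolute value at some point of $I$. By the maximal Azuma–Hoeffding inequality, conditionally on the history before $I$,

$$\mathbb P(\mathcal E_{I,k})\le2\exp\Big(-\frac{h_I^2}{8|I|}\Big)=2e^{-2D}\le2N^{-2}.$$

Outside $\mathcal E_{I,k}$, since gaps are nonnegative,

$$S(I)\ge4h_I\ \text{ and }\ L_k(I)\le h_I\quad\Longrightarrow\quad\mathcal S_{I,k}\quad\Longrightarrow\quad S(I)\ge h_I.\tag{4}$$

**Audits are cheap.** Given the earlier groups, an idle lane has the same expected gap as lane 0. While an audit is running on lane $\ell$, the conditional mean of $\Delta_v^\ell-\Delta_v^0$ is minus that of the increment of the lead. The final lead is at least $-2h_I-1\ge-3h_I$. So a launched audit adds at most $3h_I$ in expectation to the regret of its lane, compared with lane 0.

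The intervals of one lane are disjoint, so over that lane $\sum_Iq_Ih_I=16D\sum_I|I|/h\le h$. Including the leftover rounds,

$$\overline R_N(\mathrm{AS})\le\Lambda\big(\mathbb E[S]+4h\big).\tag{5}$$

**Large regret causes alarms.** Let $\pi^\ell$ be the selection formed by lane $\ell$. Call $I$ *easy* if $r_j(I;\pi^{\ell(I)})\le h_I/2$. If $I$ is not easy, then

$$h_I<4\big(r_j(I;\pi^{\ell(I)})-\sqrt{D|I|}\big).$$

The intervals of one lane are disjoint and each $\pi^\ell$ is uniform, so

$$\mathbb E\sum_{I\text{ not easy}}h_I\le4\Lambda W.$$

If $I$ is easy, Markov's inequality gives $\mathbb P(L_j(I)\le h_I\mid\Pi)\ge1/2$. By (a), (b) and (4),

$$\mathbb P\big(I\text{ easy},\,S(I)\ge4h_I\big)\le2\,\mathbb P\big(S(I)\ge4h_I,\,L_j(I)\le h_I\big)\le2\,\mathbb P(\mathcal S_{I,j})+4N^{-2}.$$

By (a) again, $\mathbb E[A]\ge\sum_I(q_I/M)\,\mathbb P(\mathcal S_{I,j})$. Since $h_I=hq_I\le h$ and $8n\le N^2$,

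$$\sum_Ih_I\,\mathbb P\big(I\text{ easy},\,S(I)\ge4h_I\big)\le2Mh\,\mathbb E[A]+h.$$

Lemma 2 now gives

$$\mathbb E[S]\le24\Lambda W+12Mh\,\mathbb E[A]+20h.\tag{6}$$

**Alarms are few.** Let $\omega:=1+W/h$. Suppose that the turn of $\mathfrak U_j$ in cycle $i$ begins at group $s$, and condition on the earlier groups. Let $\mathcal T$ be the random set of groups in this turn. The turn is an initial part of a fresh run on $\{s,\dots,n\}$ with a uniform selection, so

$$\mathbb E[S(\mathcal T)]\le W+\sqrt{Dn}=W+h/4.$$

Call an alarm *inner* if its interval is contained in $\mathcal T$. The event $\{I\subseteq\mathcal T\}$ is determined by the alarms raised before the last group of $I$. Hence it is independent of the coin that launches the audit of $I$, jointly with $S(I)$. By (b) and (4), the expected number of inner alarms is at most

$$\sum_Iq_I\,\mathbb P\big(I\subseteq\mathcal T,\,S(I)\ge h_I\big)+\frac{4n}{N^2}\le\frac1h\,\mathbb E\sum_{I\subseteq\mathcal T}S(I)+1\le(\Lambda-1)\frac{\mathbb E[S(\mathcal T)]}h+1\le\Lambda\omega.$$

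At most one alarm per lane during the turn comes from an interval that began before it. So reaching $2^i\Lambda$ alarms requires at least $2^{i-1}\Lambda$ inner alarms. By Markov's inequality, this has conditional probability at most $2\omega/2^i$.

Let $i_0$ be the least integer with $2^{i_0}\ge8\omega$, so that $2^{i_0}<16\omega$. A cycle $i\ge i_0$ that has begun is completed with conditional probability at most $1/4$. Hence cycle $i\ge i_0$ begins with probability at most $4^{i_0-i}$. Each group raises fewer than $\Lambda$ alarms, so every turn of cycle $i$ sees at most $2^{i+1}\Lambda$ alarms. Therefore,

$$\mathbb E[A]\le M\Lambda\Big(\sum_{i<i_0}2^{i+1}+\sum_{i\ge i_0}2^{i+1}4^{i_0-i}\Big)\le6M\Lambda\,2^{i_0}\le96M\Lambda\omega.\tag{7}$$

**Pseudo-regret.** Since $h\omega=W+h$, Equations (5)–(7) give

$$\overline R_N(\mathrm{AS})\le\Lambda\big(24\Lambda W+1152M^2\Lambda(W+h)+24h\big)\le1200M^2\Lambda^2(W+h).\qquad∎$$

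*Proof of Corollary 3.* For each power of two $\tau\le N$, define a base policy as follows. It cuts its rounds into segments of lengths $1,2,4,\dots,\tau,\tau,\tau,\dots$, and it runs a fresh copy of $\mathfrak V_s$ on each segment of length $s$.

Consider a run on the selected rounds of an interval $I$, and let $V_I$ be their variation. The segments begun, up to and including the first one of length $\tau$, have distinct dyadic lengths that do not exceed $|I|$. The square roots of these lengths sum to at most $4\sqrt{|I|}$. At most $|I|/\tau$ later segments are begun. By Assumption 1, the regret of the run is at most

$$4c_1\sqrt{|I|}+\frac{c_1|I|}{\sqrt\tau}+c_2\tau V_I.$$

By the triangle inequality, the values $V_I$ of disjoint intervals sum to at most $V$. Since $\sqrt D\ge4c_1$, this policy has $W_k\le c_1n/\sqrt\tau+c_2\tau V$.

Let $\tau^*=(c_1n/(c_2V))^{2/3}$, with $\tau^*=\infty$ if $V=0$. There are three cases.

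- If $1\le\tau^*\le n$, the window $\tau\in(\tau^*/2,\tau^*]$ gives $W_k\le3c_1^{2/3}(c_2V)^{1/3}n^{2/3}$.
- If $\tau^*>n$, then $c_2V<c_1/\sqrt n$, and the window $\tau\in[n,2n)$ gives $W_k\le3c_1\sqrt n$.
- If $\tau^*<1$, then $c_1^{2/3}(c_2V)^{1/3}N^{2/3}\ge n$, and the claim follows from $\overline R_N\le N\le2\Lambda n$.

In the first two cases, Theorem 3 with $M\le\Lambda$ completes the proof. ∎
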